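\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathtt{E}}
\newcommand{\Cov}{\mathtt{Cov}}
\newcommand{\tr}{{\sf tr}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Generalized Expectation Consistent Signal Recovery for Deterministic Low-Coherence Matrices: State Evolution and a Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a signal $x$ with independent components from noisy quantized measurements of $z=Ax$, where $A$ is a fixed matrix. Apart from bounds on its norm and row powers, we assume only that certain covariance matrices formed from $A$ are nearly block diagonal in the entrywise $4$-norm. The admissible priors include the Bernoulli-Gaussian law and all centered, nondegenerate laws of bounded support. We prove that generalized expectation consistent signal recovery (GEC-SR), with its variances set by state evolution (SE), follows the SE for any fixed number of iterations. We also prove a converse: asymptotically, no estimator of any complexity beats a slightly regularized SE started from the informed end. Hence GEC-SR attains the minimum mean square error for such matrices whenever the limiting SE has a unique fixed point. If there are several fixed points, the minimum error lies between the two extreme ones.
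\end{abstract}

\section{Introduction}
Many receivers and compressed sensing systems observe a linear transform of a signal through low-resolution quantizers. The transform is usually fixed and structured, as with the discrete Fourier transform (DFT). The posterior mean achieves the minimum mean square error (MMSE), but computing it directly takes exponential time.

Expectation consistent (EC) inference \cite{EC,EP} gives practical substitutes \cite{OAMP,VAMP,GEC,LiuT}. Among them, GEC-SR was proposed by He, Wen and Jin \cite{HWJ} for nonlinear measurements and general matrices. They found that its SE agrees with a replica calculation and took this as evidence of optimality. This leaves two questions. For which matrices is the SE correct? For those matrices, can another estimator do better?

The SE has been proved for orthogonally or unitarily invariant random matrices \cite{VAMP,Takeuchi,MLVAMP}. Universality results for related iterations cover structured matrices with random signs or signed permutations \cite{DLS,DSL,WZF}. Gorini et al.\ \cite{GJKP} treat polynomial iterations on deterministic matrices, such as orthogonal matrices with entries of size $N^{-1/2+o(1)}$ from which the all-ones direction is projected out. These results describe particular algorithms and estimators, and do not bound the error of all estimators.

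Such bounds are known for i.i.d.\ matrices \cite{Barbier}, for sparse random matrices \cite{MT,GW}, and for linear measurements with invariant matrices of narrow spectrum \cite{LFSW}. For nonlinear measurements, the Bayes risk is treated as a conjecture in \cite{ZJVM} even for invariant matrices.

The purpose of this paper is to address both questions with no randomness in $A$. The measurements contain Gaussian noise and are then quantized, and the priors satisfy a bounded-variance condition. Besides bounds on its norm and row powers, we require that $A$ have small \emph{coherence}. This is a normalized sum of fourth powers of entries of the covariance matrix in the linear module of GEC-SR, and it may tend to zero arbitrarily slowly. Different coordinates may have different priors, quantizers and variances, and correlations within blocks of bounded size are unrestricted.

Under these assumptions, Theorem~\ref{thm:se} proves the SE for every update schedule, with the variances of the algorithm set to their SE values. Theorem~\ref{thm:conv}, the main result, bounds the error of every estimator from below, however many fixed points the SE has. Theorem~\ref{thm:opt} concludes that GEC-SR is asymptotically Bayes-optimal when the fixed point is unique. We do not determine the MMSE when there are several fixed points.

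For sparse matrices, Montanari and Tse \cite{MT} and Guo and Wang \cite{GW} enclosed the MMSE between two recursions by revealing the signal on the boundary of a tree. A dense deterministic matrix has no such boundary, and there is no ensemble to average over. Our replacement is an explicit vector field, built along the iterations, whose divergence under the exact posterior approximates the error of a genie-initialized GEC-SR.

\emph{Notations}---For a matrix $X$, we write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms, and $\|X\|_4^4=\sum_{a,b}|X_{ab}|^4$. The entrywise product is $\odot$, the semidefinite order is $\preceq$, and $W_2$ is the quadratic Wasserstein distance. Finally, $\mmse(x|y)=\E\|x-\E\{x|y\}\|^2$.

\section{Problem Description}
\subsection{Observation Model}
Fix a block size $d$. The signal $x=(x_1,\dots,x_N)$ has independent blocks in $\mathbb{R}^d$, and $A\in\mathbb{R}^{dM\times dN}$ is known and deterministic. Put $n=N+M$ and
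\begin{equation}
u=(u_1,\dots,u_n)=(x,Ax)=Bx,\qquad B=\begin{bmatrix}I\\A\end{bmatrix}.
\end{equation}
An index $j$ is an \emph{input site} if $j\le N$ and an \emph{output site} otherwise. A matrix is \emph{site-diagonal} if its blocks between different sites vanish.

\textbf{(A1)} The prior $p_j$ of each input belongs to a fixed finite list. It has mean zero and positive definite covariance. For every $c$, the measures
\begin{equation}\label{eq:tilt}
e^{b^Tu-u^T\gamma u/2}p_j(du),\qquad b\in\mathbb{R}^d,\ 0\preceq\gamma\preceq cI,
\end{equation}
can be normalized and have uniformly bounded covariances.

The last condition is clear for bounded support. It also holds for the Bernoulli-Gaussian prior, because the weight of the atom in (\ref{eq:tilt}) decays like $e^{-c'\|b\|^2}$ while the mean of the Gaussian part is $O(\|b\|)$.

\subsection{Quantized Measurements}
At each output site we observe
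\begin{equation}
y_j=Q_j(u_j+w_j),\qquad w_j\sim\cN(0,\sigma^2I),\quad\sigma>0,
\end{equation}
with independent noises.

\textbf{(A2)} Each $Q_j$ belongs to a fixed finite list and takes finitely many values. Each of its cells has positive volume and a boundary of zero volume, and is convex, bounded, or the complement of a bounded set.

This covers all interval quantizers, and also quantized magnitudes. A Gaussian law restricted to such a cell has a covariance that is bounded uniformly in its mean. For convex cells this is the Brascamp--Lieb inequality, and the other two cases are elementary.

The \emph{complex model} is the case in which $d=2$, $A$ is the real form of a complex matrix, the priors are circularly symmetric, and each $Q_j$ applies one interval quantizer to both coordinates. It contains the model of \cite{HWJ}.

The sites are partitioned into \emph{groups}. Each group consists of inputs with a common prior or of outputs with a common quantizer. Singletons are allowed. Let $\langle X\rangle$ be the site-diagonal matrix whose $j$th block is the average of the diagonal blocks of $X$ over the group of $j$. Let $P_j$ be the $j$th block of $\langle\E uu^T\rangle$.

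\textbf{(A3)} $\|A\|\le\kappa$, and $P_j\succeq\kappa^{-1}I$ for all $j$.

We refer to $d$, $\sigma$, $\kappa$ and the two finite lists as the \emph{model constants}.

\section{Generalized EC Signal Recovery}
We write GEC-SR in natural parameters. Its linear module takes a site-diagonal precision matrix $\Omega=\langle\Omega\rangle$ and forms
\begin{equation}\label{eq:lin}
\begin{aligned}
\Sigma&=B(B^T\Omega B)^{-1}B^T,& S&=\langle\Sigma\rangle,\\
\Gamma&=S^{-1}-\Omega,& R&=S^{-1}\Sigma-I.
\end{aligned}
\end{equation}
The blocks of $\Omega$ and $\Gamma$ are denoted by $\omega_j$ and $\gamma_j$. Let $\Omega_\circ$ have blocks $P_j^{-1}$ on the inputs and $0$ on the outputs. Then $\Sigma(\Omega_\circ)=\E uu^T$. The blocks $\gamma_j^\circ$ of $\Gamma_\circ=\Gamma(\Omega_\circ)$ are $0$ on the inputs and $P_j^{-1}$ on the outputs.

The nonlinear modules are defined by a single-site channel. Draw $u$ from $p_j$ at an input site and from $\cN(0,P_j)$ at an output site. Let $y$ be the measurement of $u$ at that site, if there is one. For $\gamma\succeq\gamma_j^\circ$, observe also
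\begin{equation}\label{eq:scalar}
b=(\gamma-\gamma_j^\circ)u+\xi,\qquad \xi\sim\cN(0,\gamma-\gamma_j^\circ),
\end{equation}
with $\xi$ independent. Define
\begin{gather*}
\hat u_j(y,b;\gamma)=\E\{u|y,b\},\qquad v_j(\gamma)=\E\,\Cov(u|y,b),\\
F_j(\gamma)=v_j(\gamma)^{-1}-\gamma .
\end{gather*}
The posterior is $e^{b^Tu-u^T\gamma u/2}$ times the prior (input site) or the likelihood (output site), which defines $\hat u_j$ for all $b$. By (A1) and (A2), $\partial_b\hat u_j=\Cov(u|y,b)$ is bounded.

\begin{algorithm}
\caption{GEC-SR with SE variances}
\textbf{Initialize:} $\nu^0=0$ and $\Omega_0=\Omega_\circ$. For $t=0,1,\dots$:
\begin{enumerate}
\item Linear module: $\Gamma_t=\Gamma(\Omega_t)$ and $b^t=R(\Omega_t)\nu^t$.
\item Estimates: $\hat u_j^t=\hat u_j(y_j,b_j^t;\gamma_j^t)$ and $v_j^t=v_j(\gamma_j^t)$.
\item For $j$ in the groups scheduled at time $t$, set
\begin{equation*}
\nu_j^{t+1}=(v_j^t)^{-1}\hat u_j^t-b_j^t,\qquad \omega_j^{t+1}=F_j(\gamma_j^t).
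\end{equation*}
Leave the other blocks unchanged.
\end{enumerate}
\textbf{Output:} $\hat x^t=(\hat u_1^t,\dots,\hat u_N^t)$.
\end{algorithm}

\subsection*{Relation to Earlier Algorithms}
The schedule in Algorithm 1 is deterministic and otherwise arbitrary. The algorithm of \cite{HWJ} uses two groups and updates the outputs and the inputs in turn. It estimates $v_j^t$ by an empirical average of posterior variances, whereas Algorithm 1 uses the SE value. Our results concern the latter version. Simultaneous updates and finer diagonalizations appear in \cite{GEC}, and the partial DFT case is GTurbo-SR \cite{LiuT}.

\section{State Evolution}
The SE is the deterministic recursion for $\Omega_t$ in Algorithm 1. Let $G(\Omega)$ be the site-diagonal matrix with blocks $F_j(\gamma_j(\Omega))$.

The map $G$ is monotone on $\{\Omega\succeq\Omega_\circ\}$. Indeed, using an additional Gaussian observation linearly gives $v_j(\gamma+\Delta)\preceq(v_j(\gamma)^{-1}+\Delta)^{-1}$ for $\Delta\succeq0$, so $F_j$ is increasing. The derivative of $\Gamma$ in a direction $\Delta=\langle\Delta\rangle\succeq0$ is
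\begin{equation*}
S^{-1}\langle(\Sigma-S)\Delta(\Sigma-S)\rangle S^{-1}\succeq0 .
\end{equation*}
Since $G(\Omega_\circ)\succeq\Omega_\circ$, both $\Omega_t$ and $\Gamma_t$ increase with $t$.

Define the \emph{coherence}
\begin{equation}
\cE(\Omega)=\frac1n\|\Sigma(\Omega)-S(\Omega)\|_4^4 .
\end{equation}
It can be computed before any measurement is taken.

\begin{Theorem}[State evolution]\label{thm:se}
Assume (A1)--(A3). For every $L$ and $\varepsilon>0$ there is $\delta>0$, depending only on $L$, $\varepsilon$ and the model constants, with the following property. If $\cE(\Omega_t)\le\delta$ for all $t\le L$, then for all $t\le L$
\begin{equation}
\frac1n\sum_{j=1}^n\Big|\E\|\hat u_j^t-u_j\|^2-\tr\,v_j^t\Big|\le\varepsilon .
\end{equation}
Moreover, the squared $W_2$ distance between the law of $(u_j,b_j^t)$ and the law of $(u,b)$ in (\ref{eq:scalar}), with $\gamma=\gamma_j^t$, is at most $\varepsilon$ on average over $j$.
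\end{Theorem}

A condition beyond the spectrum is needed. For $A=I$ and a Bernoulli-Gaussian prior, the outputs are not Gaussian, and the last conclusion fails at $t=0$.

The converse uses a \emph{regularized model} with a parameter $\eta\in(0,1/2]$. Each prior is convolved with $\cN(0,\eta I)$, and each input site receives the weak measurement $y_j=\eta^{1/8}x_j+\cN(0,I)$. The matrix and the quantizers are unchanged. Bars denote the quantities of this model.

Let $U_j(y_j,u_j)$ be minus the logarithm of prior density times likelihood at an input site, and minus the log-likelihood at an output site. By (A1) and (A2), it is smooth in $u_j$ with bounded Hessian. The \emph{informed SE} is
\begin{equation}\label{eq:informed}
\bar\omega_j^0=\E\,\nabla_u^2U_j,\qquad \bar\Omega_{t+1}=\bar G(\bar\Omega_t),
\end{equation}
where the expectation is in the single-site channel. Thus it starts from the Fisher information of each site. Write $\bar v_j^t=\bar v_j(\gamma_j(\bar\Omega_t))$.

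\begin{Theorem}[Converse]\label{thm:conv}
Assume (A1)--(A3). For every $L$, $\eta$ and $\varepsilon>0$ there is $\delta>0$, depending only on these and the model constants, with the following property. If $\cE(\bar\Omega_\circ)\le\delta$ and $\cE(\bar\Omega_t)\le\delta$ for all $t\le L$, then the original model satisfies
\begin{equation}
\frac1n\mmse(x|y)\ge\frac1n\sum_{j=1}^N\tr\,\bar v_j^L-C\eta^{1/5}-\varepsilon .
\end{equation}
Here $C$ depends only on the model constants.
\end{Theorem}

Both theorems are uniform in the dimensions, the matrix and the partition. Their proofs, given in the appendices, use compactness and do not provide an explicit $\delta$.

For the asymptotic statement, consider a sequence of models with $N\to\infty$ and a fixed number of groups. Each group has a fixed prior or quantizer, and its size divided by $N$ converges. Let $\mathcal{W}$ be the set of all $\Omega=\langle\Omega\rangle$ with positive definite input blocks and positive semidefinite output blocks, identified with their lists of blocks. In the complex model we keep only blocks that are multiples of $I$, since both recursions preserve this form.

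\begin{Theorem}[Optimality]\label{thm:opt}
Assume (A1)--(A3) along such a sequence. Suppose that $\cE(\Omega)\to0$ and that the blocks of $S(\Omega)$ converge, for every $\Omega\in\mathcal{W}$. Then the limiting map $G$ has a least fixed point $\Omega_-$ and a greatest fixed point $\Omega_+$ in $\{\Omega\in\mathcal{W}:\Omega\succeq\Omega_\circ\}$. With $m(\Omega)=\lim N^{-1}\sum_{j\le N}\tr\,v_j(\gamma_j(\Omega))$,
\begin{multline}
m(\Omega_+)\le\liminf_{N\to\infty}\frac{\mmse(x|y)}{N}\\
\le\limsup_{N\to\infty}\frac{\mmse(x|y)}{N}\le m(\Omega_-).
\end{multline}
For any fixed schedule that updates every group infinitely often, $\lim_t\lim_N N^{-1}\E\|\hat x^t-x\|^2=m(\Omega_-)$. In particular, if the fixed point is unique, then
\begin{equation}
\lim_{t\to\infty}\limsup_{N\to\infty}\frac1N\E\|\hat x^t-\E\{x|y\}\|^2=0 .
\end{equation}
\end{Theorem}

\begin{IEEEproof}
The map $\Omega\mapsto\Sigma(\Omega)$ is locally Lipschitz in operator norm, uniformly in $N$. The assumed limits are therefore locally uniform on $\mathcal{W}$. For fixed $t$ and $\eta$, both recursions converge to their limiting versions and their coherences vanish.

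Quantization loses information, so $F_j\preceq\sigma^{-2}I$ at output sites. If the output blocks of $\Omega$ satisfy this bound, then $\gamma_j(\Omega)\preceq\kappa^2\sigma^{-2}I$ at input sites. Hence $G(\Omega)\preceq\Omega_{\rm top}$, where $\Omega_{\rm top}$ has blocks $F_j(\kappa^2\sigma^{-2}I)$ on the inputs and $\sigma^{-2}I$ on the outputs. By monotonicity and continuity, $\Omega_t$ increases to the least fixed point and $G^t(\Omega_{\rm top})$ decreases to the greatest. Theorem~\ref{thm:se} gives the error of $\hat x^t$ and the upper bound.

At output sites we also have $\nabla_u^2U_j\preceq\sigma^{-2}I$. Therefore $\bar\Omega_L\preceq\bar G^{L-1}(\bar\Omega_{\rm top})$ for $L\ge1$, and the right side tends to $G^{L-1}(\Omega_{\rm top})$ as $\eta\to0$. Apply Theorem~\ref{thm:conv} and let $N\to\infty$, then $\eta\to0$, then $L\to\infty$. This gives the lower bound. The last claim follows from the orthogonality principle.
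\end{IEEEproof}

\section{Examples}
We check the hypothesis on $\cE$ and $S$ in Theorem~\ref{thm:opt} for several families, with one prior and one quantizer. There are two groups unless stated otherwise, and $M/N\to\alpha$. The first three examples use $d=1$ or the complex model.

\emph{Orthonormal rows.} If $AA^H=I$, the blocks of $\Sigma$ are linear combinations of $I$, $A$, $A^H$ and $A^HA$. It suffices that
\begin{equation*}
\|A\|_4^4+\|A^HA-\alpha I\|_4^4=o(N).
\end{equation*}
For the DFT rows indexed by a set $\mathcal{S}$, this holds if
\begin{equation}\label{eq:pseudo}
\max_{0<k<N}\Big|\frac1N\sum_{l\in\mathcal{S}}e^{2\pi ikl/N}\Big|\to0 .
\end{equation}
By the Gauss sum bound, the quadratic residues modulo a prime $N$ satisfy (\ref{eq:pseudo}).

\emph{General spectra.} Suppose that the spectral distribution of $A^HA$ converges. Suppose also that, for each fixed $k$, the matrix $A(A^HA)^k$ and the traceless parts of $(A^HA)^k$ and $(AA^H)^k$ satisfy $\|\cdot\|_4^4=o(N)$. Polynomial approximation then gives the hypothesis. The limiting SE depends on $A$ only through its spectrum, as predicted in \cite{HWJ}.

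\emph{Unequal gains.} Let $A$ be the inverse DFT times $\mathrm{Diag}(a)$, as in quantized multicarrier reception. Suppose that $|a_k|$ takes values in a fixed finite set, and that each level set has a limiting density and satisfies (\ref{eq:pseudo}). Take the level sets as input groups. The input part of $\Sigma$ is diagonal, the output part is circulant with a symbol constant on the level sets, and the remaining entries are $O(N^{-1/2})$. The hypothesis holds, although the eigenvectors of $A^HA$ are coordinate vectors.

\emph{Local correlations.} Let $A=O\otimes A_0$, where $A_0$ is a fixed invertible $d\times d$ matrix and $O$ is orthogonal with $\|O\|_4^4=o(N)$. Then $\cE(\Omega)\le C\|O\|_4^4/N$, and $S(\Omega)$ does not depend on $N$. Here $A^TA$ and $AA^T$ may have off-diagonal entries of constant size.

\section{Conclusion}
For noisy quantized measurements with a deterministic matrix of vanishing coherence, the SE describes GEC-SR and also limits all other estimators. The two statements match when the fixed point is unique. It remains open whether, with several fixed points, the replica prediction for the MMSE holds for every such matrix.

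\appendices
\section{A Central Limit Theorem for Flat Matrices}
To prove Theorems \ref{thm:se} and \ref{thm:conv}, it suffices to take a sequence of instances whose coherences tend to zero and show that the errors vanish along a subsequence. Limits and the symbols $O$, $o$ refer to this sequence, and constants $C$ do not vary along it. We write $a_j$ for bounded nonnegative numbers with $\sum_ja_j=o(n)$. They may change from line to line.

For a random vector, put $\|V\|_n=(\E\|V\|^2/n)^{1/2}$. Two vectors are \emph{within} $\varepsilon$ if $\limsup\|V-V'\|_n\le\varepsilon$. For matrices, $X\simeq X'$ means $\|X-X'\|_*=o(n)$. Note that
\begin{equation}\label{eq:nuc}
\|\E VV'^T\|_*\le n\|V\|_n\|V'\|_n .
\end{equation}

All randomness is generated by independent vectors $g_j\sim\cN(0,I_{2d})$, one per site. An input $x_j$ is an almost everywhere continuous function of the first $d$ coordinates of $g_j$, for example the gradient of a convex function \cite{McCann}. The other coordinates supply the noise. Let $g_\tau=\tau g+\sqrt{1-\tau^2}g'$, with $g'$ an independent copy of $g$. We use the standard Gaussian facts
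\begin{gather}
\Cov(X,Y)=\int_0^1\E\,\nabla X(g_\tau)^T\nabla Y(g)\,d\tau,\label{eq:cov}\\
\E|X-\E X|^r\le C\,\E\|\nabla X\|^r,\qquad r=2,4.\label{eq:poin}
\end{gather}

A deterministic matrix $R$ is \emph{flat} if $\|R\|=O(1)$ and $\|R\|_4^4=o(n)$. A \emph{multiplier} is a site-diagonal matrix whose entries are bounded and form an $O(1)$-Lipschitz vector function of $g$. A \emph{word} is a product $R_0D_1R_1\cdots D_kR_k$ of fixed length $k\ge0$, with flat matrices $R_l$ and mean-zero multipliers $D_l$. The multipliers may depend on each other.

\begin{Lemma}\label{lem:word}
(a) Every word satisfies $\E\|W\|_4^4=o(n)$.

(b) For words $W,W'$ and any multiplier $D$, the entries of block $(i,j)$ of $WDW'^T$ have standard deviation at most $a_i+a_j$.
\end{Lemma}

\begin{IEEEproof}
Fixing the coordinates inside the sites splits each product into a bounded sum of products of $n\times n$ matrices. We may thus assume $D_l=\mathrm{Diag}(d_l)$.

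(a) We use induction on $k$, the case $k=0$ being the definition. Write $W=R_0D_1Z$, and $Z=X_lD_lY_l$ for $l\ge2$. Here $X_l$ and $Y_l$ are shorter words. Since $\E D_1=0$, (\ref{eq:cov}) gives
\begin{equation*}
\E D_1Z=\sum_{l\ge2}\int_0^1\E\,(K_l\odot X_l)Y_l\,d\tau,
\end{equation*}
where $K_l=\nabla d_1(g_\tau)\nabla d_l(g)^T$. As $\|K_l\|\le C$, we have $\|K_l\|_4^4\le Cn$. The bound $\|K_l\odot X_l\|_F\le\|K_l\|_4\|X_l\|_4$ now yields $\|\E W\|_F^2=o(n)$, and hence $\|\E W\|_4^4=o(n)$.

For the fluctuation, write instead $W=X_lD_lY_l$ for $l\ge1$. Then
\begin{equation}\label{eq:grad}
\|\nabla W_{ij}\|^2\le C\sum_l\sum_c(X_l)_{ic}^2(Y_l)_{cj}^2 .
\end{equation}
By (\ref{eq:poin}) and $\|X\odot X\|\le\|X\|^2$,
\begin{align*}
\E\|W-\E W\|_4^4&\le C\sum_l\E\|(X_l\odot X_l)(Y_l\odot Y_l)\|_F^2\\
&\le C\sum_l\E\|Y_l\|_4^4=o(n).
\end{align*}

(b) By (a), every word $X$ satisfies $\E\max_cX_{ic}^2\le a_i^2$. Apply (\ref{eq:grad}) to $WDW'^T$. In each term, either the left factor is a word or the right factor is the transpose of one, and the other factor has bounded norm. Now use (\ref{eq:poin}) with $r=2$.
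\end{IEEEproof}

A \emph{smooth program} is a fixed finite number of vectors
\begin{equation*}
h^l=R_lq^l,\qquad q_j^l=f_j^l(g_j,h_j^1,\dots,h_j^{l-1}),
\end{equation*}
where $R_l$ is flat and $f^l$ is \emph{admissible}. This means that the $f_j^l$ have uniformly bounded first and second derivatives, and that $\E f_j^l=0$ and $\E\partial_hf_j^l=0$ at the actual arguments. We write $h_j$ for the list of all $h^l_j$, and $f[h]$ for the vector with blocks $f_j(g_j,h_j)$. The next proof uses the Gaussian form of Stein's method \cite{Chatterjee,NP}.

\begin{Lemma}\label{lem:smooth}
Let $h$ be a smooth program. Let $H$ be a centered Gaussian vector, independent of $g$, with the same covariance.

(a) The laws of $(g_j,h_j)$ and $(g_j,H_j)$ are at $W_2$ distance at most $a_j$.

(b) For admissible $f,f'$, $\E f[h]f'[h]^T\simeq\Cov(f[H],f'[H])$.
\end{Lemma}

\begin{IEEEproof}
(a) The vector $h$ is centered and $O(1)$-Lipschitz, so its blocks have bounded moments of each order. By the chain rule, $\nabla h^l$ is a sum of terms $WD$, with $W$ a word and $D$ a multiplier.

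Let $X=(g_i,g_j,h_i,h_j)$, $Z=(g_i,g_j,H_i,H_j)$ and $T_\tau=\nabla X(g_\tau)\nabla X(g)^T$. Lemma~\ref{lem:word}, applied to functions of $(g,g')$, shows that the entries of $T_\tau$ have standard deviation at most $a_i+a_j$, uniformly in $\tau$. It also shows that the entries pairing $g$ with $h$ have $L^2$ norm at most $a_i+a_j$. Thus $\int\E T_\tau\,d\tau=\Cov X$ differs from $\Cov Z$ by at most $a_i+a_j$.

Take $Z$ independent of $X$, and put $X_s=\sqrt sX+\sqrt{1-s}Z$. By (\ref{eq:cov}),
\begin{equation*}
\frac{d}{ds}\E\chi(X_s)=\frac12\int_0^1\E\,\tr\big[(T_\tau-\Cov Z)\nabla^2\chi(X_s)\big]d\tau .
\end{equation*}
Consequently
\begin{equation}\label{eq:pair}
|\E\chi(X)-\E\chi(Z)|\le a_i+a_j
\end{equation}
for all $\chi$ with $\|\nabla^2\chi(\cdot)\|\le C(1+\|\cdot\|)$. Together with the moment bounds, this proves (a).

(b) Consider any Gaussian vector $H$ independent of $g$, with covariance blocks $K_{ij}$. For $i\ne j$, scale the cross-covariance of $H_i$ and $H_j$ from $0$ to $K_{ij}$ and expand to second order by Gaussian integration by parts. This gives
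\begin{equation}\label{eq:price}
\|\Cov(f[H]_i,f'[H]_j)\|\le C(\lambda_i\|K_{ij}\|+\|K_{ij}\|^2),
\end{equation}
where $\lambda_i=\|\E\partial_hf_i(g_i,H_i)\|$ and $C$ depends only on the derivative bounds. For the present $H$, part (a) gives $\lambda_i\le a_i$.

Let $\Delta$ be the difference of the two matrices in (b). Both have bounded norm by (\ref{eq:poin}), and $\|\Delta_{ij}\|\le a_i+a_j$ by (\ref{eq:pair}). Hence $\Delta$ is flat, and we may append $h'=\Delta f'[h]$ to the program. Apply (a) to the longer program, and then Gaussian integration by parts. Since $\lambda_j\le a_j$,
\begin{equation*}
\tr\big(\Delta^T\E f[h]f'[h]^T\big)=\sum_j\E f[h]_j^Th'_j=o(n).
\end{equation*}
The rows and columns of $K$ and $\Delta$ have bounded Euclidean norms. So (\ref{eq:price}) and the entrywise bound on $\Delta$ also give $\tr(\Delta^T\Cov(f[H],f'[H]))=o(n)$. Subtracting, we obtain $\|\Delta\|_F^2=o(n)$, and therefore $\|\Delta\|_*=o(n)$.
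\end{IEEEproof}

We now allow discontinuous functions. Let $\theta_j$ list the prior or quantizer of site $j$, its update times, $P_j$, and its SE parameters up to time $L$. These lists lie in a compact set. Indeed, $\Omega_\circ\preceq\Omega\preceq CI$ implies $c\,\Sigma(\Omega_\circ)\preceq\Sigma(\Omega)\preceq\Sigma(\Omega_\circ)$ for some $c>0$, and $v_j$ is continuous and positive definite. It follows also that every $R(\Omega_t)$ is flat. We include in the compact set only lists that satisfy the single-site relations and inequalities of the SE. Passing to a subsequence, we assume that the empirical law of the $\theta_j$ converges.

A finite family $h$ is \emph{approximable} if, for every $\varepsilon>0$, it is within $\varepsilon$ of some of the vectors of a smooth program. It is \emph{regular} if, in addition, $\E hh^T\simeq K$, where $K\succeq0$ is the sum of a flat matrix and a site-diagonal matrix with blocks $c(\theta_j)$, and $c(\theta)\succeq0$ is continuous. Let $\mathbb{P}_\theta$ be the law of independent vectors $g\sim\cN(0,I_{2d})$ and $H\sim\cN(0,c(\theta))$. Let $\mu$ be the law of $(\theta,g,H)$ when $\theta$ has the limiting law.

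A function $f(\theta,g,h)$ is \emph{local} if two conditions hold. For each $\theta$, it is $\mathbb{P}_\theta$-almost surely jointly continuous at $(\theta,g,H)$. Also, $\|f\|\le f_0(g)+C\|h\|$ for some square-integrable $f_0$. It is \emph{extrinsic} if moreover $\E_\theta f=0$ and $\E_\theta fH^T=0$ for all $\theta$. We put $f[h]_j=f(\theta_j,g_j,h_j)$.

\begin{Lemma}\label{lem:reg}
Let $h$ be regular and let $f,f'$ be local.

(a) The squared $W_2$ distance between the law of $f[h]_j$ and the law of $f$ under $\mathbb{P}_{\theta_j}$ tends to zero on average over $j$. For every $\varepsilon>0$, $f[h]$ is within $\varepsilon$ of an $O(1)$-Lipschitz function of $g$.

(b) If $f,f'$ are extrinsic and $R$ is flat, then $(h,Rf[h])$ is approximable, and $\E f[h]f'[h]^T\simeq\mathrm{Diag}(\E_{\theta_j}ff'^T)$.
\end{Lemma}

\begin{IEEEproof}
Take vectors $\tilde h$ of a smooth program within $\varepsilon'$ of $h$. Let $\tilde H$ and $H^*$ be Gaussian vectors independent of $g$, with covariances $\Cov\,\tilde h$ and $K$. By (\ref{eq:nuc}) and the Powers--St{\o}rmer inequality $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*$, they can be coupled within $C\sqrt{\varepsilon'}$. Lemma~\ref{lem:smooth}(a) then shows that the laws of
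\begin{equation}\label{eq:three}
(g_j,h_j),\qquad(g_j,\tilde h_j),\qquad(g_j,H_j^*)
\end{equation}
are at $W_2$ distance at most $C\sqrt{\varepsilon'}+o(1)$ from $\mathbb{P}_{\theta_j}$, in root mean square over $j$. Since $\varepsilon'$ is arbitrary, the first of these distances vanishes. The continuous mapping theorem, uniform integrability and compactness in $\theta$ give the first claim of (a).

Choose $\phi\in C_c^\infty$ with $\|f-\phi\|_{L^2(\mu)}\le\varepsilon$. By the claim just proved, $f[h]$ is within $\varepsilon$ of $\phi[h]$. We choose $\varepsilon'$ after $\phi$, so small that every error of order $\sqrt{\varepsilon'}$ with a constant depending on $\phi$ is below $\varepsilon$. Then $f[h]$ is within $2\varepsilon$ of the Lipschitz vector $\phi[\tilde h]$. This completes (a).

For (b), define
\begin{equation*}
\tilde f_j(g,h)=\phi(\theta_j,g,h)-\E\phi[\tilde h]_j-\big(\E(\partial_h\phi)[\tilde h]_j\big)h .
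\end{equation*}
This function is admissible for $\tilde h$, and its derivative bounds depend only on $\phi$. Under $\mathbb{P}_\theta$, the expression $\E_\theta\phi+(\E_\theta\partial_h\phi)H$ is the orthogonal projection of $\phi$ onto the affine functions of $H$. It equals the projection of $\phi-f$, because $f$ is extrinsic. By (\ref{eq:three}), $\tilde f[\tilde h]$ is therefore within $C\varepsilon$ of $f[h]$. Appending $R\tilde f[\tilde h]$ to the program proves approximability.

Construct $\tilde f'$ in the same way. By (\ref{eq:nuc}), Lemma~\ref{lem:smooth}(b) and the coupling of $\tilde H$ with $H^*$, the matrix $\E f[h]f'[h]^T$ differs from $\Cov(\tilde f[H^*],\tilde f'[H^*])$ by at most $(C\varepsilon+o(1))n$ in nuclear norm. The diagonal blocks of the latter differ from $\E_{\theta_j}ff'^T$ by at most $C\varepsilon+o(1)$ on average.

For the other blocks, use (\ref{eq:price}). The mean square of the $\lambda_i$ is of order $\varepsilon'+o(1)$ by (\ref{eq:three}), and $\sum_{i\ne j}\|K_{ij}\|^4=o(n)$. So these blocks have total Frobenius norm at most $(\varepsilon+o(1))\sqrt n$, and nuclear norm at most $(C\varepsilon+o(1))n$. Let $\varepsilon\to0$.
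\end{IEEEproof}

\section{Proof of Theorem \ref{thm:se}}
Write $R_t=R(\Omega_t)$ and $\Sigma_t=\Sigma(\Omega_t)$, and set
\begin{equation*}
q^t=\nu^t-\Omega_tu,\qquad h^t=b^t-\Gamma_tu .
\end{equation*}
Since $\Sigma_t\Omega_tB=B$, we have $R_t\Omega_tu=\Gamma_tu$. The algorithm becomes $h^t=R_tq^t$, together with
\begin{equation}\label{eq:q}
q_j^{t+1}=(v_j^t)^{-1}(\hat u_j^t-u_j)-h_j^t
\end{equation}
at updated sites. Initially $q^0=-\Omega_\circ u$, which is a centered local function of $g$ alone, and $h^0=-\Gamma_\circ u$. At output sites, therefore, $u_j=-P_jh_j^0$. It follows that $u_j$, $y_j$, $b_j^t$, $\hat u_j^t$ and $q_j^{t+1}$ are local functions of $(h^0,\dots,h^t)$. The discontinuities of $Q_j$ have probability zero because $\sigma>0$.

We show by induction that $(h^0,\dots,h^t)$ is regular, with
\begin{equation}\label{eq:profile}
\E_\theta H^s(H^r)^T=\gamma^r,\qquad r\le s\le t.
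\end{equation}
Nested covariances of this kind are known for invariant matrices \cite{Takeuchi2}.

First consider one site under (\ref{eq:profile}). The sequence $H^s$ has independent increments, and
\begin{equation*}
b^s=(\gamma^s-\gamma^0)u+H^s-H^0 .
\end{equation*}
Thus $b^s$ has the law (\ref{eq:scalar}), and it is sufficient for $u$ among $b^0,\dots,b^s$. The error $e=\hat u^s-u$ is orthogonal to all functions of $(y,b^0,\dots,b^s)$, and $\E_\theta eu^T=-v^s$.

If the site is updated at time $s$, then (\ref{eq:q}) and $H^r=b^r-\gamma^ru$ give
\begin{equation*}
\E_\theta q^{s+1}(H^r)^T=\gamma^r-\gamma^r=0,\qquad r\le s .
\end{equation*}
Later increments of $H$ are independent of $q^{s+1}$, and $\E_\theta q^{s+1}=0$. So all messages are extrinsic. For $r\le s+1$, the vector $\nu^r=q^r+\omega^ru$ is a function of $(y,b^0,\dots,b^s)$. Hence
\begin{equation}\label{eq:qq}
\E_\theta q^{s+1}(q^r)^T=(v^s)^{-1}\E_\theta\,e(\nu^r-\omega^ru)^T=\omega^r .
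\end{equation}
Also $\E_\theta q^0(q^0)^T=\omega^0$. Messages that are not updated keep their values, so $\E_\theta q^s(q^r)^T=\omega^r$ for all $r\le s\le t+1$.

By Lemma~\ref{lem:reg}(b), $(h^0,\dots,h^{t+1})$ is approximable, and for $r\le s\le t+1$,
\begin{equation}\label{eq:hh}
\E h^s(h^r)^T\simeq R_s\Omega_rR_r^T=\Gamma_r+R_s\Gamma_r-\Omega_rR_r^T .
\end{equation}
The equality uses $\Sigma_s\Omega_r\Sigma_r=\Sigma_s$. The last two terms are flat. The full matrix with these blocks is positive semidefinite, being congruent to a Gram matrix of messages. This completes the induction, which starts from the empty family. Lemma~\ref{lem:reg}(a), applied to $(u,b^t,\hat u^t)$, proves the theorem.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:conv}}
In the first three steps we work in the regularized model and omit the bars. There $y$ includes the measurements at the input sites. The posterior density of $x$ is proportional to $\exp(-\sum_jU_j(y_j,u_j))$. Put $\rho_j=\nabla_uU_j$.

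The single-site posterior covariances remain bounded. Indeed, given the unsmoothed input, the smoothed one is Gaussian with an affine mean, and the unsmoothed input has a law of the form (\ref{eq:tilt}).

\subsection{The Informed Iteration}
Run Algorithm 1 from the matrix $\Omega_0$ in (\ref{eq:informed}) and from $\nu^0=\Omega_0u-\rho$, updating all groups at every step. This iteration uses the true signal and serves only for the analysis. Define $q^t$ and $h^t$ as before, so that $q^0=-\rho$. Put $q^\circ=-\Omega_\circ u$ and $h^\circ=R(\Omega_\circ)q^\circ=-\Gamma_\circ u$.

The usual score identities give $\E_\theta\rho\rho^T=\omega^0$ at all sites. They give $\E_\theta\{\rho|u\}=0$ at output sites, and $\E_\theta\rho=0$ and $\E_\theta\rho u^T=I$ at input sites. Thus $q^0$ is an extrinsic function of $h^\circ$, and $\E_\theta q^0(q^\circ)^T=\omega^\circ$. In particular $\Omega_0\succeq\Omega_\circ$, and so $\Omega_t\succeq\Omega_\circ$ for all $t$.

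Repeat the induction of Appendix B, keeping only the pair $(h^\circ,h^t)$. The calculation (\ref{eq:qq}) gives $\E_\theta q^{t+1}(q^{t+1})^T=\omega^{t+1}$ and $\E_\theta q^{t+1}(q^\circ)^T=\omega^\circ$, and (\ref{eq:hh}) needs nothing else. Hence each pair $(h^\circ,h^t)$ is regular, and under $\mathbb{P}_\theta$ the triple $(u,y,b^t)$ follows the single-site channel. The conditional density $\pi$ of $u$ given $(\theta,y,b^t)$ is smooth and positive, and
\begin{equation}\label{eq:score}
-\nabla_u\log\pi=\rho+\gamma^tu-b^t=\rho-H^t .
\end{equation}

Lemma~\ref{lem:word} extends to multipliers that are bounded local functions of these pairs, with ``mean zero'' understood under each $\mathbb{P}_\theta$. The form we need is
\begin{equation}\label{eq:wide}
\begin{gathered}
\sum_j\E\|W_{jj}\|^2=o(n),\\
\sum_j\E\|(WDW'^T-\E WDW'^T)_{jj}\|^2=o(n).
\end{gathered}
\end{equation}
To see this, approximate each multiplier within $\varepsilon$ by Lemma~\ref{lem:reg}(a), truncate the approximation at the original bound, and recenter it if required. Each product changes by at most $(C\varepsilon+o(1))\sqrt n$ in root mean square Frobenius norm, with $C$ independent of $\varepsilon$. From now on we use multipliers and words in this wider sense.

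With $y$ held fixed, the Jacobian of $b^t$ with respect to $u$ is
\begin{equation}\label{eq:J}
J_t=R_tD_tR_{t-1}\cdots D_1R_0\,D_0 .
\end{equation}
Here $D_0$ has blocks $\omega_j^0-\nabla_u^2U_j$. The matrix $D_{s+1}$ has blocks $(v_j^s)^{-1}\Cov(u|y_j,b_j^s)-I$, which have mean zero. Thus $J_t$ is a word times a multiplier.

\subsection{Vector Fields}
A \emph{field} is a matrix function $\Phi(x,y)$ whose columns lie in the range of $B$, and which is bounded and $C^1$ in $x$ with bounded derivative. For a column $B\varphi$, put
\begin{equation*}
\cL(B\varphi)=\rho^TB\varphi-\mathrm{div}_x\varphi .
\end{equation*}
Let $\cL\Phi$ be the vector of these numbers. Integration by parts under the exact posterior gives
\begin{equation}\label{eq:ibp}
\E\{\cL\Phi|y\}=0,\qquad \E\,b^t(\cL\Phi)^T=\E J_t\Phi .
\end{equation}
For a deterministic matrix $X$, we have $\cL(\Phi X)=X^T\cL\Phi$.

\emph{Claim:} For every $t\le L$ and $\varepsilon>0$ there is a field $\Phi$ such that
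\begin{enumerate}
\item[(i)] $\Phi-I$ is a sum of $O(1)$ terms $W^T$ or $DW^T$, with $W$ a word and $D$ a multiplier;
\item[(ii)] $\cL\Phi$ is within $\varepsilon$ of $\rho-h^t$.
\end{enumerate}

We first note that (i) and (ii) imply
\begin{equation}\label{eq:diag}
\limsup\frac1n\sum_j\E\big(\|\Phi_{jj}-I\|^2+\|(J_t\Phi)_{jj}\|^2\big)\le C\varepsilon^2,
\end{equation}
with $C$ independent of $\Phi$. In words, the $j$th block column of $\Phi$ moves $u_j$ at unit speed and leaves the message $b_j^t$ almost unchanged.

To prove (\ref{eq:diag}), use (\ref{eq:wide}) and (\ref{eq:J}). They show that the first term, and the fluctuation of $(J_t\Phi)_{jj}$, vanish on average. By (\ref{eq:ibp}), the mean of $(J_t\Phi)_{jj}$ is
\begin{equation*}
\E\,b_j^t(\rho_j-h_j^t)^T+\E\,b_j^t(\cL\Phi-\rho+h^t)_j^T .
\end{equation*}
Outside a set of $o(n)$ sites, Lemma~\ref{lem:reg}(a) and (\ref{eq:score}) show that the first term is $o(1)$ and that $\E\|b_j^t\|^2\le C$. There the Cauchy--Schwarz inequality and (ii) control the second term. The exceptional sites contribute $o(1)$, because $\|J_t\Phi\|=O(1)$.

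\subsection{Construction of the Fields}
For $t=0$, take $\Phi=\Sigma_0S(\Omega_0)^{-1}=I+R_0^T$. Then $\cL\Phi=\rho+R_0\rho=\rho-h^0$ exactly.

Assume the claim at time $t$, and fix $\varepsilon>0$. For a $d\times d$ matrix function $\psi(\theta,y,u,b)$, define
\begin{equation*}
\mathcal{A}\psi=\psi^T(\rho+\gamma^tu-b)-\mathrm{div}_u\psi=-\pi^{-1}\mathrm{div}_u(\pi\psi),
\end{equation*}
where the divergence is taken column by column.

The functions $\mathcal{A}\psi$ with $\psi\in C_c^\infty$ are dense, in $L^2(\mu)$, among the functions of $(\theta,y,u,b)$ with zero conditional mean given $(\theta,y,b)$. Indeed, let a function be orthogonal to all of them. Test it against products of a function of $(\theta,y,b)$ and a function of $u$. Since $\pi$ is smooth and positive, its weak gradient in $u$ vanishes for almost every $(\theta,y,b)$, so it does not depend on $u$.

We may therefore choose $\psi$ with
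\begin{equation}\label{eq:psi}
\|\mathcal{A}\psi-(v^t)^{-1}(u-\hat u^t)\|_{L^2(\mu)}\le C\varepsilon,\qquad\E_\theta\psi=I .
\end{equation}
To obtain the second condition, note that $\E_\theta(\mathcal{A}\psi)u^T=\E_\theta\psi^T$, whereas $\E_\theta(v^t)^{-1}(u-\hat u^t)u^T=I$. So adding $I-\E_\theta\psi$ to an $\varepsilon$-approximation changes $\mathcal{A}\psi$ by at most $C\varepsilon$. The resulting $\psi$ is bounded, with bounded derivatives in $(u,b)$.

Only now choose $\Phi$ from the claim at time $t$, with an accuracy $\varepsilon'$. Let $\Psi$ be site-diagonal with blocks $\psi(\theta_j,y_j,u_j,b_j^t)$. By the product rule, $\cL(\Phi\Psi)_j$ differs from $\mathcal{A}\psi$, evaluated at site $j$, by at most
\begin{equation*}
C_\psi\big(\|(\cL\Phi-\rho+h^t)_j\|+\|\Phi_{jj}-I\|+\|(J_t\Phi)_{jj}\|\big).
\end{equation*}
Take $\varepsilon'=\varepsilon/(1+C_\psi)$. Then (\ref{eq:diag}), (\ref{eq:psi}) and Lemma~\ref{lem:reg}(a) show that
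\begin{equation}\label{eq:key}
\cL(\Phi\Psi)\ \text{is within $C\varepsilon$ of}\ \big((v_j^t)^{-1}(u_j-\hat u_j^t)\big)_{j\le n}.
\end{equation}
By (\ref{eq:q}), $\cL(\Phi(I-\Psi))$ is within $C\varepsilon$ of $\rho+q^{t+1}$. If $t<L$, define
\begin{equation*}
\Phi'=\Sigma_{t+1}S(\Omega_{t+1})^{-1}-\Phi(I-\Psi)R_{t+1}^T .
\end{equation*}
This is a field. It satisfies (i), because its first term is $I+R_{t+1}^T$ and $I-\Psi$ is a mean-zero multiplier. Moreover, $\cL\Phi'$ is within $C\varepsilon$ of
\begin{equation*}
(I+R_{t+1})\rho-R_{t+1}(\rho+q^{t+1})=\rho-h^{t+1}.
\end{equation*}
Since $C$ does not depend on $\varepsilon$, the claim follows.

Now combine (\ref{eq:key}) at $t=L$ with the first identity in (\ref{eq:ibp}). As $\varepsilon$ is arbitrary, $\|\E\{x-\hat x^L|y\}\|_n\to0$. Jensen's inequality gives $\|\E\{x|y\}\|_n\le\|\hat x^L\|_n+o(1)$. By Lemma~\ref{lem:reg}(a),
\begin{multline}\label{eq:regbound}
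\frac1n\mmse(x|y)\ge\|x\|_n^2-\|\hat x^L\|_n^2-o(1)\\
=\frac1n\sum_{j\le N}\tr\,v_j^L-o(1).
\end{multline}

\subsection{Removing the Regularization}
Return to the original pair $(x,y)$. Let $x'=x+\sqrt\eta\,\xi$ with $\xi$ standard Gaussian, and let $y'$ be the quantized measurements of $Ax'$. Let $r=\sqrt s\,x'+\cN(0,I)$ with $s=\eta^{1/4}$. Then (\ref{eq:regbound}) is a bound on $\mmse(x'|y',r)$.

Given $(x,x')$, couple $y_j$ and $y_j'$ maximally, independently over the output sites. Their conditional laws are at total variation distance at most $\sqrt\eta\,\|(B\xi)_j\|/\sigma$. Hence $\mathbb{P}(y_j\ne y_j')\le C\sqrt\eta$. Fano's inequality bounds the conditional entropy by $\mathsf{H}(y|y')\le Cn\sqrt\eta\log(1/\eta)$.

For any side information $Z$ independent of the noise in $r$, the I-MMSE relation \cite{GSV} and the monotonicity of the MMSE give
\begin{equation*}
\frac s2\mmse(x'|Z,r)\le I(x';r|Z)\le\frac s2\mmse(x'|Z).
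\end{equation*}
Therefore
\begin{align*}
\mmse(x'|y)&\ge\mmse(x'|y,y')\ge\frac2sI(x';r|y,y')\\
&\ge\frac2s\big[I(x';r|y')-\mathsf{H}(y|y')\big]\\
&\ge\mmse(x'|y',r)-Cn\eta^{1/4}\log(1/\eta).
\end{align*}
Finally, $\xi$ is independent of $(x,y)$, so $\mmse(x'|y)=\mmse(x|y)+\eta dN$. Together with (\ref{eq:regbound}), this proves the theorem.\hfill$\blacksquare$

\end{document}
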